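\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Terms}{\mathcal{T}}
\newcommand{\Gen}{\mathit{Gen}}
\newcommand{\Ind}{\mathit{Ind}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\fun}{\mathsf{fun}}
\newcommand{\trunc}[2]{#1{\upharpoonright}#2}
\newcommand{\If}{\mathrel{:\!-}}

\title{Completeness and Inference of Co-Facts\\ for Finite-State Structural Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Co-facts let a logic program over infinite terms denote a fixed point between the least and the greatest one. We study which fixed points can be obtained with finitely many co-facts, and how to find the co-facts. We consider finite-state structural programs: the signature is finite, clauses match one argument against a linear pattern and recurse on disjoint proper subterms, and all other arguments have a finite range.

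We prove that every fixed point which can be decided in the limit, from finite prefixes of the input, is generated by finitely many co-facts, with no change to the clauses. These co-facts are linear, that is, they test no equality of subterms, and their depth is bounded in terms of the program alone. For fixed points which define total functions, the condition is also necessary for linear co-facts to exist. Hence a program in this class has only finitely many fixed points decidable in the limit, all of them are regular, and they can be listed. This extends Staiger's theorem on finite-state $\omega$-languages to infinite trees. Finally, for an arbitrary regular intended meaning, we show that it is decidable whether finitely many linear co-facts generate it.
\end{abstract}

\section{Introduction}

Coinductive logic programming \cite{Simon} reads Horn clauses over infinite terms and takes their greatest fixed point. This is often not the meaning the programmer has in mind. Ancona, Dagnino and Zucca \cite{CoFacts} make the point with the greatest element of a list.
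\begin{verbatim}
max([N],N).
max([N|L],M2) :- max(L,M), M2 is max(N,M).
\end{verbatim}
On an infinite list, the least fixed point gives no result and the greatest one gives every upper bound. Their remedy keeps the clauses and adds the \emph{co-fact} \verb!.max([N|_],N)!. An infinite proof is then accepted only if each of its atoms also has a finite proof, in which co-facts may be used as facts. This selects the maximum.

That co-fact was found by hand. A programmer with other clauses and another intended meaning faces two questions. Is there a finite set of co-facts which selects that meaning? If so, how can it be found? For abstract inference systems the matter is simple, because any fixed point can serve as its own set of coaxioms \cite{Dagnino}. However, this is in general an uncountable set of infinite atoms. A co-fact written in a program sees only a bounded prefix of its argument.

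In this paper we answer both questions for \emph{finite-state structural programs} and \emph{linear} co-facts. These programs have a finite signature, match one argument against linear patterns, and recurse on disjoint proper subterms. Their other arguments have a finite range. The three list predicates of \cite{CoFacts} are of this kind once the integers are restricted to any finite range, and their co-facts then become linear. We prove the following.
\begin{itemize}
\item \emph{Co-facts are complete for meanings decidable in the limit} (Theorem~\ref{thm:complete}). Suppose that an observer who reads deeper and deeper prefixes of the input can make guesses which are eventually right about membership in a fixed point. Then finitely many linear co-facts generate that fixed point. For total functions the converse holds too. The observer need not be computable, yet the depth of the co-facts is bounded in terms of the clauses alone.
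\item \emph{There are finitely many such meanings}. They are regular, and an algorithm lists them with their co-facts (Corollary~\ref{cor:list}). In language-theoretic terms we obtain a Myhill--Nerode theorem for $\mathbf{\Delta}^0_2$ sets of infinite trees (Corollary~\ref{cor:nerode}), which Staiger \cite{Staiger} proved for infinite words.
\item \emph{Co-fact inference is decidable} (Theorem~\ref{thm:infer}). Given any regular intended meaning, decidable in the limit or not, one can decide whether finitely many linear co-facts generate it, and compute them if they exist. Regularity is no loss, since such co-facts generate only regular meanings.
\end{itemize}
The authors of \cite{CoFacts} also ask when one can avoid building a proof twice, first coinductively and then inductively. For the meanings in the first item, a single deterministic iteration suffices on rational terms (Corollary~\ref{cor:iterate}).

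Sect.~\ref{sect:programs} defines the programs and the notion of limit. Sect.~\ref{sect:complete} proves completeness and shows what fails without its hypotheses. Sect.~\ref{sect:infer} gives the algorithms, and Sect.~\ref{sect:conclu} discusses related and further work. One proof is deferred to the Appendix.

\section{Structural programs}\label{sect:programs}

Fix a finite nonempty set of function symbols, and let $\Terms$ be the set of finite and infinite ground terms. We write $t|v$ for the subterm of $t$ at node $v$, and $v1,\dots,vk$ for the children of $v$. The root has depth $0$.

A \emph{pattern} is a finite term with no repeated variable. It has \emph{depth at most $n$} if all its function symbols occur at depth less than $n$. The pattern $\trunc{t}{n}$ is obtained by replacing the subterms of $t$ at depth $n$ with distinct variables. The sets of ground instances of patterns are a basis of clopen sets for the usual compact metric topology on $\Terms$.

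A subset of $\Terms$ is \emph{regular} if it is definable in monadic second-order logic (MSO). Equivalently, and effectively, it is accepted by a nondeterministic parity tree automaton. Inclusion of regular sets is decidable \cite{Rabin,Thomas}. In \emph{weak} MSO, set variables range over finite sets. Results stated for labelled full binary trees apply to $\Terms$ through the usual coding with padding, whose image is closed and weakly definable.

\paragraph{Semantics generated by co-facts}
For a program $P$ and a set $I$ of ground atoms, $T_P(I)$ is the set of heads of those ground instances of clauses whose body lies in $I$. Instances may contain infinite terms. The set $I$ is a \emph{co-model} if $I\subseteq T_P(I)$, and a \emph{fixed point} if $I=T_P(I)$.

Let $C$ be a set of finite atoms, called co-facts. We write $\Ind(P\sqcup C)$ for the set of ground atoms with a finite proof from $P$ and $C$, where co-facts are used as facts. Following \cite{CoFacts}, $\Gen(P,C)$ is the largest co-model of $P$ included in $\Ind(P\sqcup C)$. It is a fixed point of $T_P$ \cite{Coaxioms}, and it is monotone in $C$. As a technical device, we also allow $C$ to be infinite.

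\paragraph{Finite-state structural programs}
A \emph{finite-state structural program}, or \emph{structural program} for short, has finitely many predicates, all unary, and finitely many clauses, all of shape
\[
p(u)\If q_1(X_1),\dots,q_l(X_l)\qquad(l\ge 0).
\]
Here $u$ is a pattern other than a variable, and $X_1,\dots,X_l$ are distinct variables of $u$. Throughout, $D\ge1$ bounds the depth of the patterns $u$. A co-fact $p(u)$ is \emph{linear} if $u$ is a pattern, and its depth is that of $u$.

Arguments with a finite range are absorbed into predicate names, and built-in tests on them are evaluated in advance. A list constructor whose first argument has a finite range is treated as a family of unary symbols. For instance, over the range $\{0,\dots,K\}$ the second clause for \texttt{max} stands for the clauses
\[
\mathtt{max}_{\max(i,j)}(\mathtt{cons}_i(L))\If\mathtt{max}_j(L),
\]
and its co-fact stands for the linear co-facts $\mathtt{max}_i(\mathtt{cons}_i(X))$. On such lists, every co-fact is linear.

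For a set $Z$ of ground atoms put $Z_p=\{t\mid p(t)\in Z\}$. We say that $Z$ has a property of subsets of $\Terms$ if every $Z_p$ has it. We call $Z$ \emph{functional} if the predicates can be split into groups so that every infinite term satisfies exactly one predicate of each group. This is how total functions with a finite range appear in our encoding.

\paragraph{Programs as automata}
We use the familiar reading of such clauses as a tree automaton \cite{Types}. Its set $Q$ of \emph{states} consists of the predicates, a state $\top$, and a fresh state for each non-root occurrence of a function symbol in a head pattern.

In a clause as above, assign $p$ to the root of $u$, $q_j$ to $X_j$, $\top$ to the other variables, and the fresh states to the remaining nodes. Each node with a function symbol $f$ gives a \emph{transition} $(q,f,q'_1,\dots,q'_k)$, formed by its state and the states of its children. We add the transitions $(\top,f,\top,\dots,\top)$. A \emph{$P$-run} on a term or pattern assigns states to nodes so that a transition is followed at every function symbol.

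Let $C$ be a set of linear co-facts. Since body variables are distinct, a finite proof of $p(t)$ visits each node of $t$ at most once. It therefore amounts to the following data:
\begin{itemize}
\item finitely many pairwise incomparable nodes $v$, the \emph{stops}, each with a co-fact $q_v(u_v)\in C$ such that $t|v$ is an instance of $u_v$;
\item a $P$-run on $t$ with the subterms at the stops cut off, having $p$ at the root, $q_v$ at each stop $v$, and $\top$ at all but finitely many nodes.
\end{itemize}
The proof is \emph{$m$-deep} if all its stops have depth at least $m$. We call $C$ \emph{regular} if it is a regular set of finite trees when all variables are written as one wildcard.

The next lemma specializes the approximation of generated semantics by finite proofs from \cite{Coaxioms}. Recall that a $G_\delta$ set is a countable intersection of open sets.

\begin{lemma}\label{lem:deep}
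Let $P$ be structural and let $C$ be a set of linear co-facts. An atom is in $\Gen(P,C)$ if and only if it has an $m$-deep proof for every $m$. Hence $\Gen(P,C)$ is $G_\delta$. If $C$ is regular, in particular if it is finite, then $\Gen(P,C)$ is effectively definable in weak MSO.
\end{lemma}
\begin{proof}
Let $I_m$ be the set of atoms with an $m$-deep proof. These sets decrease, and $I_0=\Ind(P\sqcup C)$. Since $T_P(I_m)\subseteq I_{m+1}$, a co-model included in $I_0$ is included in every $I_m$. Conversely, $I_{m+D}\subseteq T_P(I_m)$, and a ground atom is the head of finitely many ground clause instances. So an atom which lies in every $I_m$ is the head of one instance whose body lies in every $I_m$. Thus $\bigcap_m I_m$ is a co-model.

Each $I_m$ is open, because a finite proof inspects finitely many symbols and tests no equality. Finally, weak MSO can say that for every finite set of nodes there is a finite proof with no stop in that set.
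\end{proof}

\paragraph{Decidability in the limit}
A set $X\subseteq\Terms$ is \emph{decidable in the limit} if there is a function $g$ with values yes and no such that, for every $t$, the guess $g(n,\trunc{t}{n})$ tells correctly whether $t\in X$ for all large $n$. This is Gold's notion \cite{Gold} without the requirement that $g$ be computable. For \texttt{max} over a finite range, one guesses the largest element seen so far. The following characterization is standard.

\begin{lemma}\label{lem:limit}
A set is decidable in the limit if and only if it is $\mathbf{\Delta}^0_2$, that is, both the set and its complement are $G_\delta$.
\end{lemma}
\begin{proof}
The terms with infinitely many positive guesses form a $G_\delta$ set, and so do those with infinitely many negative guesses. Conversely, let $X=\bigcap_{i\ge1}U_i$ and $\Terms\setminus X=\bigcap_{i\ge1}V_i$, with $U_i,V_i$ open. Let $\alpha$ be the largest $i\le n$ such that all instances of $\trunc{t}{n}$ lie in $U_1\cap\dots\cap U_i$, and define $\beta$ likewise from the $V_i$. Guess yes when $\alpha>\beta$. If $t\in X$, then $\alpha$ tends to infinity with $n$ and $\beta$ is bounded. If $t\notin X$, the roles are exchanged.
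\end{proof}

\section{Completeness of co-facts}\label{sect:complete}

\begin{theorem}[Completeness]\label{thm:complete}
Let $P$ be a finite-state structural program, let $N=2^{|Q|}$, and let $Z$ be a fixed point of $T_P$.
\begin{enumerate}
\item If $Z$ is decidable in the limit, then $Z=\Gen(P,C)$ for a finite set $C$ of linear co-facts of depth at most $D+2^{N+N^N}$.
\item If $Z$ is functional and $Z=\Gen(P,C)$ for some set $C$ of linear co-facts, finite or not, then $Z$ is decidable in the limit.
\end{enumerate}
\end{theorem}

\paragraph{Examples}
We first show that the hypotheses of part 1 matter.

\emph{$G_\delta$ is not enough.} Take the clause \verb!p([_|L]) :- p(L)! on infinite lists over $\{a,b\}$. By Lemma~\ref{lem:deep}, a list is accepted when infinitely many of its suffixes match a co-fact. For $J\subseteq\mathbb N$, the lists with infinitely many factors in $\{ab^ja\mid j\in J\}$ form a $G_\delta$ fixed point. There are uncountably many of these. If $J$ is the set of odd numbers, the fixed point is even regular. Still, no co-facts of depth at most $n$ generate it, because $(ab^{2n})^\omega$ and $(ab^{2n+1})^\omega$ have the same factors of length $n$.

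On the other hand, the co-fact \verb!.p([a|_])! generates the lists with infinitely many $a$, a set which is not decidable in the limit. So part 2 needs its hypothesis as well. Theorem~\ref{thm:infer} will separate such cases algorithmically.

\emph{Body variables must be distinct.} On infinite lists over $\{b,c\}$, consider
\begin{verbatim}
q([b|L]) :- q(L).      r([b|L]) :- r(L).      r([c|_]).
p([_|L]) :- p(L).      p([_|L]) :- q(L), r(L).
\end{verbatim}
Let $Z_q=\{b^\omega\}$, let $Z_r$ be its complement, and let $Z_p=\emptyset$. This fixed point is decidable in the limit. A finite proof of $q(b^\omega)$ needs a co-fact $q(b^jX)$. Then both $q$ and $r$ have finite proofs on $t=(b^jc)^\omega$, so $p$ has a finite proof on every suffix of $t$. These $p$-atoms form a co-model, and $p(t)$ is wrongly generated.

\emph{Other arguments must have a finite range.} Take \verb!p([_|L],K) :- p(L,K)! on infinite lists, with \texttt{K} ranging over all integers. Every set of integers gives a fixed point which ignores the list, but there are only countably many finite sets of co-facts.

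\paragraph{Completeness proof}
We derive Theorem~\ref{thm:complete} from a theorem on finite algebras, and then prove that theorem through three lemmas.

An \emph{algebra} $A$ has an operation $f^A$ for each function symbol $f$. A map $h:\Terms\to A$ is a \emph{homomorphism} if $h(f(t_1,\dots,t_k))=f^A(h(t_1),\dots,h(t_k))$ always holds. These equations do not in general determine $h$ on infinite terms.

Given a preorder $\sqsubseteq$ on $\Terms$, an \emph{$m$-enlargement} of $t$ is obtained by choosing finitely many pairwise incomparable nodes of depth at least $m$, and replacing the subterm $s$ at each of them by some $s'\sqsupseteq s$.

\begin{theorem}[Stability]\label{thm:stable}
Let $A$ be an algebra with at most $N$ elements, and let $n=2^{N+N^N}$. Let $h:\Terms\to A$ be a homomorphism whose fibres $h^{-1}(a)$ are decidable in the limit. There is a preorder $\sqsubseteq$ on $\Terms$ with these properties.
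\begin{description}
\item[Monotonicity] Every function symbol is monotone in each argument.
\item[Upper bounds] For every $t$ there is $y(t)\sqsupseteq t$ which depends only on $\trunc{t}{n}$.
\item[Stability] For every $t$ there is $m$ such that $h(z)=h(t)$ for all $m$-enlargements $z$ of $t$.
\end{description}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
(1) Let $A$ be the powerset of $Q$, with
\[
f^A(S_1,\dots,S_k)=\{q\mid \text{some transition }(q,f,q_1,\dots,q_k)\text{ has }q_i\in S_i\text{ for all }i\}.
\]
Let $h(t)$ consist of $\top$, the predicates $p$ with $p(t)\in Z$, and certain fresh states. The fresh state of a subpattern $u'$ of a head belongs to $h(t)$ if $t$ is an instance of $u'$, by a substitution which sends into $Z$ the body atoms on the variables of $u'$.

Then $h$ is a homomorphism. For $\top$ and the fresh states this follows from the definition, and for predicates it is the equation $Z=T_P(Z)$. Moreover, $h(t)$ is determined by $\trunc{t}{D}$ and the truth in $Z$ of atoms on subterms at depth at most $D$. So its fibres are decidable in the limit, and Theorem~\ref{thm:stable} applies.

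Write $t^{(j)}$ for the result of replacing every subterm $s$ of $t$ at depth $j$ with $y(s)$. This is a $j$-enlargement of $t$, it satisfies $t\sqsubseteq t^{(j)}$, and it depends only on $\trunc{t}{(n+j)}$. Put
\[
C=\{\,p(\trunc{t}{(n+D)})\mid t\in\Terms,\ p(t^{(j)})\in Z\text{ for some }j<D\,\}.
\]
Up to renaming, this is a finite set of linear co-facts. A ground atom $p(t)$ is an instance of one of them exactly when $p(t^{(j)})\in Z$ for some $j<D$.

\emph{$Z\subseteq\Gen(P,C)$.} As $Z$ is a co-model, it suffices to give a finite proof of each $p(t)\in Z$. Take $m\ge D$ as in Stability, and let $z=t^{(m)}$. Then $p(z)\in Z$. We claim that, for each node $v$ of depth at most $m$,
\[
q(z|v)\in Z\quad\text{implies}\quad q(t|v)\in\Ind(P\sqcup C).
\]
We argue by induction on $j=m-\mathrm{depth}(v)$. If $j<D$, then $z|v=(t|v)^{(j)}$, so $q(t|v)$ is an instance of a co-fact. Otherwise, take a clause instance with head $q(z|v)$ and body in $Z$. Its head inspects only symbols of depth less than $m$, so it also matches $t|v$. Its body atoms sit at proper descendants of $v$ of depth at most $m$, where the induction hypothesis applies. The claim at the root gives the required proof.

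\emph{$\Gen(P,C)\subseteq Z$.} Let $p(t)\in\Gen(P,C)$, and take $m$ as in Stability. By Lemma~\ref{lem:deep}, $p(t)$ has an $m$-deep proof. At each stop $v$ choose $j<D$ with $q_v((t|v)^{(j)})\in Z$, and replace $t|v$ by $(t|v)^{(j)}$. This gives an $m$-enlargement $z$ of $t$. No clause of the proof inspects a symbol at or below a stop. Hence the same clauses derive $p(z)$ from atoms of $Z$, and $p(z)\in Z$. Since $h(z)=h(t)$, we get $p(t)\in Z$.

(2) Every $Z_q$ is $G_\delta$ by Lemma~\ref{lem:deep}. Finite terms are isolated points, so every set of finite terms is open, and the set of infinite terms is closed. The infinite terms outside $Z_p$ are the infinite terms in $Z_q$ for the other predicates $q$ in the group of $p$. So the complement of $Z_p$ is a finite union of $G_\delta$ sets, hence is $G_\delta$. Now apply Lemma~\ref{lem:limit}.
\end{proof}

It remains to prove Theorem~\ref{thm:stable}. Fix $A$ and $h$ as in its statement, and let $H=h(\Terms)$, a subalgebra of $A$.

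A \emph{context} $c$ is a possibly infinite term with one hole and no variables. It induces a map $[c]:H\to H$ with $[c](h(t))=h(c[t])$, which is well defined by induction on the depth of the hole. A term or context \emph{$j$-approximates} $t$ if it has the same function symbols as $t$ at all depths less than $j$. In particular, its hole, if any, has depth at least $j$. Define
\begin{align*}
\val_j(t)&=\{h(s)\mid \text{the term $s$ $j$-approximates }t\},\\
\fun_j(t)&=\{[c]\mid \text{the context $c$ $j$-approximates }t\},\\
\theta_j(t)&=(\val_j(t),\fun_j(t)).
\end{align*}
These pairs lie in $L=\wp(H)\times\wp(H^H)$, ordered by inclusion in both components. Note that $|L|\le n$. The pair $\theta_j(t)$ depends only on $\trunc{t}{j}$ and decreases with $j$. We denote its eventual value by $\theta(t)=(\val(t),\fun(t))$.

Splitting an approximation at its root gives
\begin{equation}\label{eq:rec}
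\theta_{j+1}(f(t_1,\dots,t_k))=f^L(\theta_j(t_1),\dots,\theta_j(t_k)).
\end{equation}
Here $f^L((V_1,F_1),\dots,(V_k,F_k))$ has as first component the values $f^A(a_1,\dots,a_k)$ with all $a_i\in V_i$. Its second component consists of the maps
\[
x\mapsto f^A(a_1,\dots,a_{i-1},e(x),a_{i+1},\dots,a_k),
\qquad 1\le i\le k,\quad e\in F_i,\quad a_{i'}\in V_{i'}\ (i'\ne i).
\]
The operations $f^L$ are monotone, and (\ref{eq:rec}) for large $j$ shows that $\theta$ is a homomorphism. We define
\[
s\sqsubseteq t\quad\text{if and only if}\quad\theta(s)\le\theta(t).
\]

\begin{lemma}\label{lem:upper}
For every $t$ there is $y$ with $\theta_n(t)\le\theta(y)$.
\end{lemma}
\begin{proof}
Let $L_j=\{\ell\in L\mid \ell\le\theta_j(s)\text{ for some }s\}$. These sets decrease. By (\ref{eq:rec}) and monotonicity, $L_{j+1}$ is the downward closure of the elements $f^L(\ell_1,\dots,\ell_k)$ with all $\ell_i\in L_j$. So the sequence is constant once two consecutive sets coincide, and therefore from $j=n$ on.

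Thus $\ell=\theta_n(t)$ lies in every $L_j$. The sets $\{s\mid\ell\le\theta_j(s)\}$ are then nonempty, closed and decreasing. By compactness they have a common point $y$.
\end{proof}

Say that a map $w:H\to H$ \emph{recurs at} $t$ if $w\circ e=w$ for some $e\in\fun(t)$. If $w$ recurs at $t$, it also recurs at every $t'\sqsupseteq t$. The next lemma is the only place where decidability in the limit is used.

\begin{lemma}\label{lem:baire}
If $w$ recurs at $s$ and at $t$, then $w(h(s))=w(h(t))$.
\end{lemma}
\begin{proof}
The contexts $c$ with $w\circ[c]=w$ form a set $\mathcal C$ which contains the empty context and is closed under composition. Put $X_s=\{c[s]\mid c\in\mathcal C\}$ and $X_t=\{c[t]\mid c\in\mathcal C\}$. The map $w\circ h$ has the constant value $w(h(s))$ on $X_s$, and $w(h(t))$ on $X_t$.

Since $w$ recurs at $s$, for each $j$ some $c_j\in\mathcal C$ $j$-approximates $s$. For $c\in\mathcal C$, the terms $c[c_j[t]]\in X_t$ converge to $c[s]$. So $X_s$ lies in the closure of $X_t$. By symmetry, the two sets have the same closure $F$.

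The fibres of $w\circ h$ are finite unions of fibres of $h$, hence are $G_\delta$. The fibres which contain $X_s$ and $X_t$ are both dense in the nonempty compact metric space $F$. By the Baire category theorem they meet, so the two values are equal.
\end{proof}

A \emph{labelling} of $t$ is a map $\lambda$ from its nodes to $H$ such that $\lambda(v)=f^A(\lambda(v1),\dots,\lambda(vk))$ whenever $v$ carries $f$. Two labellings may differ along many branches at once. The next lemma reduces their comparison to single branches, by passing from one to the other from left to right.

\begin{lemma}\label{lem:hybrid}
Let $\lambda$ and $\mu$ be labellings of $t$. Suppose that $w(\lambda(v))=w(\mu(v))$ for every node $v$ and every $w$ which recurs at $t|v$. Then $\lambda$ and $\mu$ agree at the root.
\end{lemma}
\begin{proof}
We have $\val_0(s)=H$ for all $s$. Induction on $j$ with (\ref{eq:rec}) then gives $\lambda(v),\mu(v)\in\val_j(t|v)$ for all $v$ and $j$.

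Define maps $w_v:H\to H$ as follows. At the root take the identity. If $v$ carries $f$, put
\[
w_{vi}(x)=w_v\bigl(f^A(\mu(v1),\dots,\mu(v(i{-}1)),\,x,\,\lambda(v(i{+}1)),\dots,\lambda(vk))\bigr).
\]
Call $v$ \emph{neutral} if $w_v(\lambda(v))=w_v(\mu(v))$. We must show that the root is neutral.

\emph{If all children of $v$ are neutral, so is $v$.} This is clear at a constant, where $\lambda$ and $\mu$ agree. Otherwise, the definition gives
\[
w_v(\lambda(v))=w_{v1}(\lambda(v1)),\quad
w_{vi}(\mu(vi))=w_{v(i+1)}(\lambda(v(i{+}1))),\quad
w_{vk}(\mu(vk))=w_v(\mu(v)),
\]
for $1\le i<k$. Neutrality of the children joins these equalities into one chain.

\emph{Every infinite branch contains a neutral node.} Let $v'$ lie $j$ levels below $v$. The identity belongs to $\fun_0(t|v')$. Applying (\ref{eq:rec}) along the path, we get $w_{v'}=w_v\circ e$ for some $e\in\fun_j(t|v)$. Since $H^H$ is finite, an infinite branch has a node $v$ with $w_{v'}=w_v$ for infinitely many later nodes $v'$. For large $j$ we have $\fun_j(t|v)=\fun(t|v)$, so $w_v$ recurs at $t|v$. By hypothesis, $v$ is neutral.

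If the root were not neutral, the first claim would give an infinite branch with no neutral node, contradicting the second.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
Monotonicity holds because $\theta$ is a homomorphism and the operations $f^L$ are monotone. For Upper bounds, use Lemma~\ref{lem:upper} to choose one term $y(t)$ for each pattern $\trunc{t}{n}$. Then $\theta(t)\le\theta_n(t)\le\theta(y(t))$.

Suppose that Stability fails at $t$. For every $m$, take an $m$-enlargement $z_m$ with $h(z_m)\ne h(t)$. If $v$ is a node of $t$ of depth less than $m$, then $z_m$ has the same symbol at $v$, and $t|v\sqsubseteq z_m|v$ by Monotonicity. By a diagonal argument, pass to a subsequence along which $h(z_m|v)$ is eventually constant for each $v$, with value $\mu(v)$.

Then $\mu$ is a labelling of $t$, and so is $\lambda(v)=h(t|v)$. They differ at the root. However, if $w$ recurs at $t|v$, it also recurs at $z_m|v$ for large $m$. So $w(\lambda(v))=w(\mu(v))$ by Lemma~\ref{lem:baire}. This contradicts Lemma~\ref{lem:hybrid}.
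\end{proof}

We did not assume that $Z$ is regular, so regularity comes out as a consequence. For $X\subseteq\Terms$, write $s\equiv_X t$ if $c[s]\in X\Leftrightarrow c[t]\in X$ for all contexts $c$.

\begin{corollary}\label{cor:nerode}
A $\mathbf{\Delta}^0_2$ set $X\subseteq\Terms$ is regular if and only if $\equiv_X$ has finitely many classes.
\end{corollary}
\begin{proof}
If a parity automaton accepts $X$, the set of states from which it accepts $t$ determines the class of $t$.

Conversely, $\equiv_X$ is a congruence. Suppose that the quotient algebra $A$ is finite, and let $h$ be the quotient map. Each fibre of $h$ is a finite Boolean combination of sets $\{t\mid c[t]\in X\}$. These are continuous preimages of $X$, so the fibres are $\mathbf{\Delta}^0_2$. The set $\{p_{h(t)}(t)\mid t\in\Terms\}$ is a fixed point of the structural program with clauses
\[
p_{f^A(a_1,\dots,a_k)}(f(X_1,\dots,X_k))\If p_{a_1}(X_1),\dots,p_{a_k}(X_k).
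\]
By Theorem~\ref{thm:complete} and Lemma~\ref{lem:deep}, the fibres are regular. The set $X$ is a union of fibres.
\end{proof}

\section{Inference}\label{sect:infer}

We now turn to finding co-facts, first when the intended meaning is given and then when it is not.

\begin{theorem}[Inference]\label{thm:infer}
Given a finite-state structural program $P$ and a regular set $Z$ of ground atoms, it is decidable whether $Z=\Gen(P,C)$ for some finite set $C$ of linear co-facts. If so, such a set can be computed.
\end{theorem}

A proof may have several stops, so co-facts which are harmless one at a time can generate a wrong atom together. The next lemma, proved in the Appendix, shows that only finitely many combinations need to be examined. Call a co-fact \emph{proper} if its argument is not a variable. A co-fact $p(X)$ can always be replaced by the proper co-facts $p(f(X_1,\dots,X_k))$.

\begin{lemma}[Saturation]\label{lem:saturate}
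From a structural program $P$ and a regular set $Z$, one can compute a partition of the proper linear co-facts into finitely many regular classes with the following property. If $C$ is a set of proper linear co-facts with $\Gen(P,C)\subseteq Z$, and $S$ is the union of the classes which meet $C$, then $\Gen(P,S)\subseteq Z$.
\end{lemma}

To return from $S$ to a finite set, we use \emph{cost weak MSO}. This is weak MSO with additional atoms $|X|\le n$, which occur only positively and all refer to one numerical parameter $n$. The following is a special case of Vanden Boom's decision procedure.

\begin{theorem}[Vanden Boom \cite{VandenBoom}]\label{thm:cost}
Given a sentence $\varphi(n)$ of cost weak MSO, it is decidable whether there is $n\in\mathbb N$ such that all labelled infinite binary trees satisfy $\varphi(n)$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:infer}]
For a set $S$ of co-facts, let $S_n$ consist of its members with at most $n$ occurrences of function symbols. Up to renaming, $S_n$ is finite. We claim that a suitable $C$ exists exactly when some union $S$ of the classes of Lemma~\ref{lem:saturate} satisfies:
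\begin{enumerate}
\item[(a)] $\Gen(P,S)=Z$;
\item[(b)] $Z\subseteq\Ind(P\sqcup S_n)$ for some $n$.
\end{enumerate}
Suppose that a finite set $C$ of proper linear co-facts generates $Z$, and let $S$ be the union of the classes it meets. Then $Z=\Gen(P,C)\subseteq\Gen(P,S)\subseteq Z$, which is (a). Also $C\subseteq S_n$ for some $n$, which gives (b). Conversely, (a) makes $Z$ a co-model. With (b) we get $Z\subseteq\Gen(P,S_n)\subseteq\Gen(P,S)=Z$.

There are finitely many unions $S$, all regular. Condition (a) is an equality of regular sets by Lemma~\ref{lem:deep}, so it is decidable. If it holds, we have a weak MSO definition of $Z$. Condition (b) then asks for an $n$ such that, for all terms $t$ and all predicates $p$,
\begin{quote}
either $p(t)\notin Z$, or $p(t)$ has a finite proof in which, for each stop $v$, there is a finite set $X$ of nodes with $|X|\le n$ whose symbols form, at $v$, a pattern $u$ with $q_v(u)\in S$.
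\end{quote}
As $S$ is regular, this is a sentence of cost weak MSO about $t$. We make it true on binary trees which code no term, and apply Theorem~\ref{thm:cost}. When the answer is positive, we find $n$ by testing $\Gen(P,S_n)=Z$ for $n=0,1,2,\dots$
\end{proof}

\paragraph{Listing the meanings}
For meanings decidable in the limit, no specification has to be supplied.

\begin{corollary}\label{cor:list}
A finite-state structural program has finitely many fixed points decidable in the limit. One can compute the list of all of them, each with a finite set of linear co-facts which generates it.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:complete}, it suffices to examine the finitely many sets $C$ within the depth bound. Each $\Gen(P,C)$ is a regular $G_\delta$ fixed point. It is decidable in the limit exactly when its complement is $G_\delta$. Whether a regular tree language is $G_\delta$ is decidable \cite{CMS}. Duplicates are removed by equivalence tests.
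\end{proof}

As an example, we determine the functional members of this list for \texttt{max} over $\{0,\dots,K\}$. Let $g$ be the function defined by one of them, and put $j=g(0^\omega)$. Let $t$ be an infinite list with greatest element $m$. The recursive clause forces $g(t)\ge m$. Let $u$ range over the finite words on $\{0,\dots,m\}$ which start with $m$. The sets $\{ut\}$ and $\{u0^\omega\}$ have the same closure, and $g$ is constant on each, with values $g(t)$ and $\max(m,j)$. As in Lemma~\ref{lem:baire}, these values are equal.

So there are exactly $K+1$ such meanings, the $j$-th being generated by the co-fact \verb!.max(_,j)!. The intended one has $j=0$. By Theorem~\ref{thm:complete}(2), no choice of co-facts turns these clauses into any other total function on infinite lists over this range.

\paragraph{Evaluation without a second proof}
Let $Z$ be a fixed point of a structural program, decidable in the limit. Take $A$, $h$, $N$ and $y$ from the proof of Theorem~\ref{thm:complete}. The value $d(t)=h(y(t))$ depends on a bounded prefix of $t$, so $d$ is a finite table.

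Consider a rational term presented as a graph with $G$ nodes. Write $t_v$ for the term at node $v$, and $f_v$ for its root symbol. Define
\[
\lambda_0(v)=d(t_v),\qquad \lambda_{j+1}(v)=f_v^A(\lambda_j(v1),\dots,\lambda_j(vk)).
\]

\begin{corollary}\label{cor:iterate}
Under these assumptions, $\lambda_j(v)=h(t_v)$ for all $v$ and all $j\ge G(N-1)$. In particular, for such $j$ we have $p(t_v)\in Z$ if and only if $p\in\lambda_j(v)$.
\end{corollary}
\begin{proof}
Let $(V_0(v))_v$ be the least family of subsets of $A$ with $d(t_v)\in V_0(v)$ and $f_v^A(V_0(v1),\dots,V_0(vk))\subseteq V_0(v)$, where operations are applied elementwise. Put $V_{j+1}(v)=f_v^A(V_j(v1),\dots,V_j(vk))$. These families decrease, and $\lambda_j(v)\in V_j(v)$. Their total size lies between $G$ and $GN$, so they are constant from $j=G(N-1)$ on.

Every element of $V_j(v)$ is the value of $h$ on a $j$-enlargement of $t_v$. By Stability, $V_j(v)=\{h(t_v)\}$ for large $j$, hence for all $j\ge G(N-1)$.
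\end{proof}

The iteration can stop as soon as a round changes nothing. It involves no search, and its result needs no separate inductive check.

\section{Conclusion}\label{sect:conclu}

For finite-state structural programs, finitely many linear co-facts suffice for every fixed point decidable in the limit, and for total functions they yield nothing else. For arbitrary regular meanings, their existence is decidable. In both results the clauses stay as the programmer wrote them.

Co-facts come from \cite{CoFacts}, and their abstract theory from \cite{Coaxioms,Dagnino}. Dagnino, Ancona and Zucca \cite{Flexible} add co-clauses and prove resolution complete with respect to finite co-models. That result concerns the execution of a given annotated program, whereas ours concerns the existence of the annotation. Iteration from an initial value is one of the solvers of Jeannin, Kozen and Silva \cite{JKS}. Corollary~\ref{cor:iterate} shows that, in our setting, it reaches every meaning decidable in the limit once the initial value may inspect a bounded prefix.

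On infinite words, Corollary~\ref{cor:nerode} is due to Staiger \cite{Staiger}. Lemma~\ref{lem:baire} adapts the classical argument, going back to Landweber \cite{Landweber}, that loops through one state must agree on a $\mathbf{\Delta}^0_2$ property. Lemma~\ref{lem:hybrid}, a hybrid argument, carries it over to trees. Values and contexts which approximate a tree are also central for Boja\'nczyk and Place \cite{BP}.

Cavallari, Michalewski and Skrzypczak \cite{CMS}, and Boja\'nczyk, Cavallari, Place and Skrzypczak \cite{BCPS}, characterize the regular tree languages which are $G_\delta$ or $\mathbf{\Delta}^0_2$. These works assume regularity, and do not constrain the transitions of a recognizing automaton. In Theorem~\ref{thm:complete} regularity is a conclusion, the transitions are prescribed, and acceptance is given by finitely many patterns. Without a topological hypothesis, even strong forms of algebraic finiteness fail to imply regularity on arbitrary infinite trees \cite{BK}. A positive result on rational trees, for algebras with richer operations, is proved in \cite{CDK}.

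Several questions remain. Theorem~\ref{thm:complete}(2) and Theorem~\ref{thm:infer} do not cover co-facts which equate two subterms of a tree. We do not know whether inference is decidable when a body may repeat a variable. We have no matching lower bound on the depth of co-facts, and our algorithms make no attempt at efficiency. Finally, a uniform treatment of unbounded integers, and of functions which return infinite terms, would need further ideas.

\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:saturate}]
Compute a nondeterministic parity automaton $\mathcal N$ which has, for each predicate $p$, a state $r_p$ from which it accepts $\Terms\setminus Z_p$. A run is accepting if, on each infinite branch, the largest priority seen infinitely often is even.

\emph{The partition.} We use the standard technique of summarizing runs by profiles. Let $u$ be a pattern with root $\varepsilon$, let $\rho$ be a run of $\mathcal N$ on $u$, and let $\pi$ be a $P$-run on $u$. The states at the root and at the variables are unrestricted. The \emph{profile} of these runs is
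\[
\bigl(\rho(\varepsilon),\ \pi(\varepsilon),\ \{(\rho(x),\pi(x),\Omega_x)\mid x\text{ a variable node of }u\}\bigr),
\]
where $\Omega_x$ is the largest priority of $\rho$ on the path from $\varepsilon$ to $x$, ends included.

There are finitely many possible profiles. The set of all profiles of $f(u_1,\dots,u_k)$ can be computed from $f$ and the corresponding sets for the $u_i$. Put two proper co-facts in the same class if they have the same predicate and their patterns have the same set of profiles. This gives finitely many effectively regular classes.

Now let $S$ be the union of the classes which meet $C$, and suppose that $p(t)\in\Gen(P,S)\setminus Z$. We construct $t'$ with $p(t')\in\Gen(P,C)\setminus Z$.

\emph{Separating the proofs.} Fix an accepting run $\rho$ of $\mathcal N$ on $t$ from $r_p$. By Lemma~\ref{lem:deep}, $p(t)$ has an $m$-deep proof from $P$ and $S$ for every $m$. By a diagonal argument, a subsequence of these proofs converges, node by node, to a $P$-run $\pi$ on all of $t$, with $p$ at the root. We can therefore choose, one after another, depths $0=m_1<m_2<\cdots$ and finite proofs $\Pi_1,\Pi_2,\dots$ such that:
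\begin{itemize}
\item $\Pi_i$ agrees with $\pi$ at all depths up to $m_i$, and its stops are deeper than $m_i$;
\item the nodes where $\Pi_i$ is not $\top$, and all nodes of the patterns matched at its stops, including variable nodes, have depth less than $m_{i+1}$.
\end{itemize}
Call the set of non-variable nodes of a pattern matched at a stop a \emph{block}. The blocks are pairwise disjoint, and none contains a node whose depth is one of the $m_i$.

\emph{Replacing the blocks.} Consider a stop $v$ with co-fact $q_v(u_v)\in S$. Choose $q_v(u'_v)\in C$ in the same class. The runs $\rho$ and $\pi$ restrict to runs on $u_v$. Choose runs on $u'_v$ with the same profile. For each variable node $x$ of $u'_v$, choose a variable node $\gamma_v(x)$ of $u_v$, regarded as a node of $t$, with the same triple of states and priority.

Call a node of $t$ an \emph{anchor} if it is the root of a block or lies in no block. For anchors $v$, define terms $R(v)$ by
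\[
R(v)=
\begin{cases}
u'_v\text{ with each variable node $x$ replaced by }R(\gamma_v(x)) & \text{if $v$ is a stop},\\
f(R(v1),\dots,R(vk)) & \text{otherwise, where $v$ carries $f$}.
\end{cases}
\]
Since the co-facts are proper, these equations are guarded and have a unique solution. Let $t'=R(\varepsilon)$. We call the roots of the occurrences of $R(v)$ in this unfolding the \emph{copies} of $v$. An anchor may have several copies, or none.

The runs $\rho$ and $\pi$ outside the blocks, and the runs chosen on the patterns $u'_v$, agree where they meet. They combine into runs $\rho'$ and $\pi'$ on $t'$.

\emph{The atom $p(t')$ is not in $Z$.} An infinite branch of $t'$ passes through copies of anchors $v_0,v_1,\dots$, which lie in this order on an infinite branch of $t$. Between two consecutive anchors, the largest priority is the same on both branches. Hence so is the largest priority seen infinitely often. Thus $\rho'$ is an accepting run from $r_p$.

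\emph{The atom $p(t')$ is in $\Gen(P,C)$.} Let $E_i$ be the set of copies of nodes of depth $m_i$. Every infinite branch of $t'$ meets $E_i$. By K\"onig's lemma, only finitely many nodes of $t'$ are not strictly below $E_i$. On these nodes use the run $\pi'$. At a copy in $E_i$ of a node $v$, its state is $\pi(v)$, which is also the state of $\Pi_i$ at $v$.

Between the depths $m_i$ and $m_{i+1}$, the only blocks are those of $\Pi_i$. So below each node of $E_i$ we can continue with a copy of the corresponding part of $\Pi_i$, extended by $\top$. At each copy of one of its stops $v$, the subterm is an instance of $u'_v$, and we use the co-fact $q_v(u'_v)\in C$. This is a finite proof of $p(t')$ from $P$ and $C$.

Each stop of this proof has distinct proper ancestors in $E_1,\dots,E_i$, so the proof is $i$-deep. As $i$ is arbitrary, Lemma~\ref{lem:deep} gives $p(t')\in\Gen(P,C)$.
\end{proof}

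\end{document}
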